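# The conditional set-indexed empirical process of functional ergodic data: arbitrary Donsker classes and sharp bandwidth conditions

Claude

*Autonomous unpublished manuscript*

**Abstract.** We prove the invariance principle for the conditional set-indexed empirical process of functional ergodic data over an arbitrary Donsker class of sets. Bracketing and undersmoothing are replaced by one integral condition, which involves only the Vapnik–Chervonenkis entropy of the class and the law of a single observation. For half-lines, and for a class at each polynomial entropy level, the condition is necessary as well as sufficient for the principle to hold in all ergodic models. For every Donsker class and every conditional law, we also find the critical bandwidth exponent under $L^p$-Hölder continuity of the conditional densities.

*AMS Subject Classification:* 60F17, 62G20, 62G30.

*Key words and phrases:* conditional empirical process, Donsker class, ergodic functional data, generic chaining, bandwidth.

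## 1. Introduction

For independent and identically distributed observations, the classes of sets over which the empirical process converges were characterized by Giné and Zinn [10] and Talagrand [21]. Less is known when the empirical measure is localized around a value of a covariate. Stute [20] treated conditional distribution functions. For independent data, Einmahl and Mason [9] worked under uniform entropy conditions, and Varron [26] and Portier [17] under bracketing conditions. Polonik and Yao [16] and Poryvaĭ [18] considered classes of sets under mixing.

For functional covariates, Laib and Louani [13] replaced mixing by ergodic and martingale hypotheses. In that framework Souddi, Madani and Bouzebda [19, Theorem 3] stated an invariance principle for classes with polynomial or logarithmic entropy with inclusion. It was extended to responses missing at random in [6]. These results rest on entropy conditions, as do the martingale theorems of [1, 14, 23].

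We ask which classes and which bandwidths are admissible in this framework. The difficulty is that a covariate may depend on earlier responses, so conditioning on the covariates does not make the responses independent. We prove three results.

1. The invariance principle holds for every Donsker class under an integral condition on the bandwidth (Theorem 1). If the conditional law is $\beta$-Hölder in Hellinger distance, $n\phi(h_n)h_n^{4\beta}\to0$ suffices, where $\phi$ is the small ball probability. Undersmoothing would require $n\phi(h_n)h_n^{2\beta}\to0$.
2. The integral condition is exact at each entropy level $0\le\gamma<1$ of [16, 19] (Theorem 2). In particular, the principle can fail for half-lines.
3. For each individual Donsker class and each law, the growth of the Vapnik–Chervonenkis (VC) entropy determines the critical bandwidth exponent (Theorem 3).

Several tools are borrowed. Chaining with martingale exponential inequalities is used in [14, 23], and majorizing measures are applied to continuous martingales in [24]. The comparison of an adapted sample with a larger independent one comes from smoothed online learning [11]. It is combined with truncation of the likelihood ratio in [4], and more general constraints on conditional laws are studied in [3]. The blockwise binary search in the proof of Theorem 2 goes back to [2, 11]. The probability that a sample is shattered, used for Theorem 3, was studied in [21].

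Section 2 defines the process and lists the assumptions. Section 3 states the results, Section 4 applies them to testing conditional independence, and Section 5 records their limits. The proofs are in Section 6 and two examples in Section 7.

## 2. The Set-Indexed Conditional Empirical Process

Let $(X_i,Y_i)$ be a stationary sequence in $\mathcal E\times\mathbb R^d$, where $\mathcal E$ carries a semi-metric $d_{\mathcal E}$. It is adapted to a filtration $(\mathcal F_i)$, for instance its natural one. Fix $x\in\mathcal E$, bandwidths $h=h_n\to0$, and a measurable kernel $K:[0,\infty)\to[0,1]$ vanishing outside $[0,1]$. Put
$$D_i=d_{\mathcal E}(x,X_i),\quad \phi(h)=\mathbb P(D_1\le h),\quad N=N_n=n\phi(h_n),$$
$$\Delta_i=K(D_i/h),\quad I_i=\mathbf 1\{D_i\le h\}.$$
We assume throughout that $N\to\infty$. We write $X=X_1$, and $\mathbb E_h$ for expectation given $D_1\le h$.

Let $\mathcal C$ be a class of Borel sets. We suppose that it has a countable subclass such that every indicator from $\mathcal C$ is the pointwise limit of a sequence of indicators from the subclass. As in [19], define (with $0/0=0$)
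$$\mathbb G_n(C)=\frac{\sum_{i\le n}\Delta_i\mathbf 1_C(Y_i)}{\sum_{i\le n}\Delta_i},\qquad 
\bar{\mathbb G}_n(C)=\frac{\sum_{i\le n}\mathbb E[\Delta_i\mathbf 1_C(Y_i)\mid\mathcal F_{i-1}]}{\sum_{i\le n}\mathbb E[\Delta_i\mid\mathcal F_{i-1}]},$$
$$\tilde\nu_n(C)=\sqrt N\,\big(\mathbb G_n(C)-\bar{\mathbb G}_n(C)\big).$$
Conditional expectations are computed from regular conditional laws of $(\Delta_i,Y_i)$. The letters $c,c'$ denote positive constants that may change from line to line.

### 2.1. Assumptions and notation

**(A1)** There is a Markov kernel $(P_u)_{u\in\mathcal E}$ such that $Y_i$ has law $P_{X_i}$ given $\mathcal F_{i-1}$ and $X_i$. We write $P=P_x$.

**(A2)** For $j=1,2$, $N^{-1}\sum_{i\le n}\Delta_i^j\to\mathfrak C_j>0$ in probability.

**(A3)** Let $b(u)=\sup_{C\in\mathcal C}|P_u(C)-P(C)|$. As $h\to0$, $\mathbb E_hb(X)\to0$, and $\mathbb E_h|P_X(C\cap C')-P(C\cap C')|\to0$ for all $C,C'\in\mathcal C$.

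A *model* is a sequence satisfying (A1)–(A3).

Fix a reference probability $Q$ and an integer $M\ge2$. Unless stated otherwise, $Q=P$ and $M=2$. Let $Z_1,Z_2,\dots$ be independent with law $Q$, and let $\mathrm{Tr}_m$ be the number of distinct vectors $(\mathbf 1_C(Z_l))_{l\le m}$, $C\in\mathcal C$. The annealed VC entropy and the associated radius are
$$H(m)=\log\mathbb E\,\mathrm{Tr}_m,\qquad \varrho(t)=\min\{\delta\ge0:\ H(m)\le t+m\delta\ \text{ for all }m\ge1\},\quad t\ge1.$$
The function $\varrho$ is nonincreasing and at most $\log2$.

Let $\ell_u(y)$ be a jointly measurable version of $dP_u/dQ$, equal to $+\infty$ on a $Q$-null set carrying the singular part of $P_u$. Set
$$\psi_u(\delta)=\inf_{k\in\mathbb N,\ k\ge M}\big\{(k-M)\delta+P_u(\ell_u>k)\big\},\qquad \Psi_h(\delta)=\mathbb E_h\psi_X(\delta).$$
Both functions are concave and nondecreasing in $\delta$. Splitting a Borel set $A$ according to whether $\ell_u\le k$ gives
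$$P_u(A)\le MQ(A)+\psi_u(Q(A)).\tag{1}$$

**(A4)** The class $\mathcal C$ is $Q$-Donsker, and
$$\lim_{t_0\to\infty}\limsup_{n\to\infty}\int_{t_0}^{\sqrt N}\sqrt{\frac{\Psi_{h_n}(\varrho(t))}{t}}\,dt=0.\tag{2}$$

For comparison with [19], let $\mathcal N(\varepsilon)$ be the least size of a subfamily of $\mathcal C\cup\{\emptyset,\mathbb R^d\}$ such that every $C\in\mathcal C$ lies between two of its members $C'\subset C''$ with $P(C''\setminus C')<\varepsilon$. Condition $(R_0)$ means that $\mathcal N(\varepsilon)$ is bounded by a polynomial in $1/\varepsilon$. For $\gamma>0$, condition $(R_\gamma)$ means $\log\mathcal N(\varepsilon)=O(\varepsilon^{-\gamma})$.

**(A4′)** Condition $(R_\gamma)$ holds for some $\gamma<1$, and $\sqrt N\,\mathbb E_{h_n}b(X)\to0$.

### 2.2. Comments on the assumptions

Assumption (A1) is the martingale hypothesis (H3)(i) of [19], stated for all Borel sets. Assumption (A2) is the consequence of their ergodic hypothesis (H1) given by [19, Lemma 3], and it is the only use we make of ergodicity. The first half of (A3) is weaker than their Hölder hypothesis (H2). The second half identifies the covariance.

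As printed, [19, Theorem 3] bounds $n\phi(h_n)$ by a quantity that does not depend on $n$ when $\gamma=0$. We therefore take as the benchmark the undersmoothing condition $Nh_n^{2\beta}\to0$ of [19, Corollary 3.1]. Together with (H2) and $(R_\gamma)$, $\gamma<1$, it implies (A4′). Classes with $\gamma\ge1$ need not be Donsker [8].

By (1), $\Psi_h(\delta)$ bounds the average excess mass that nearby conditional laws put on sets of $Q$-measure $\delta$. It depends only on the law of $(X_1,Y_1)$, and absolute continuity is not required.

The radius $\varrho$ is easy to bound. If $\mathcal C$ has VC dimension $v\ge1$, then $H(m)\le v\log(m+1)$, so $\varrho(t)\le ve^{-t/v}$. A bracket containing $s$ sample points in its gap yields at most $2^s$ traces. Hence, for $Q=P$, $\mathbb E\,\mathrm{Tr}_m\le\mathcal N(\delta)^2(1+\delta)^m$, and $(R_\gamma)$ with $\gamma>0$ gives
$$H(m)=O(m^{\gamma/(1+\gamma)}),\qquad \varrho(t)=O(t^{-1/\gamma}).\tag{3}$$
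For any class, the first bound in (3) implies the second. Indeed, $H(m)>t$ then forces $m\ge ct^{1+1/\gamma}$, so that $H(m)/m\le c't^{-1/\gamma}$.

## 3. Main Results

Let $\mathbb B_P$ be the centred Gaussian process with covariance $P(C\cap C')-P(C)P(C')$.

**Theorem 1.** *Assume (A1)–(A3), and either (A4) for some $Q$ and $M$, or (A4′). Then $\mathbb B_P$ has a tight version and*
$$\tilde\nu_n\rightsquigarrow\frac{\sqrt{\mathfrak C_2}}{\mathfrak C_1}\,\mathbb B_P\quad\text{in }\ell^\infty(\mathcal C).\tag{4}$$
*Moreover, $\sup_C|\bar{\mathbb G}_n(C)-P(C)|=O_{\mathbb P}(\mathbb E_{h_n}b(X))$.*

The new case is (A4). The case (A4′) is within reach of known bracketing methods and is included to cover the setting of [19].

**Corollary 1.** *Assume (A1) and (A2), and let $\mathcal C$ be any $P$-Donsker class. Then (4) holds in each of the following cases.*

*(i) $\sup_A|P_u(A)-P(A)|\le c\,d_{\mathcal E}(u,x)^\beta$ near $x$, and $Nh_n^{2\beta}\to0$.*

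*(ii) $\int(\sqrt{dP_u}-\sqrt{dP})^2\le c\,d_{\mathcal E}(u,x)^{2\beta}$ near $x$, and $Nh_n^{4\beta}\to0$.*

Case (ii) includes the bandwidths $Nh_n^{2\beta}\asymp1$ that balance bias and variance.

### 3.1. The admissible bandwidths

For the converse results we fix $\phi$, $K$ and $(h_n)$ and let the model vary. We impose the following regularity.

**(A5)** $\phi$ is the distribution function of a variable $D$ with values in $(0,1]$. For some $c_0>0$, $K\ge c_0$ on $[0,1]$ and $\phi(h_n/2)\le(1-c_0)\phi(h_n)$. For $j=1,2$, $\mathbb EK^j(D/h_n)/\phi(h_n)\to\mathfrak C_j$.

This covers polynomial and exponential small ball probabilities with a kernel that is continuous and positive on $[0,1]$.

For each $\gamma\in[0,1)$ we single out a pair $(\mathcal C,P)$ satisfying $(R_\gamma)$.

- For $\gamma=0$, $\mathcal C$ consists of the half-lines $(-\infty,y]$, $P$ is uniform on $[0,1]$, and $\varrho_0(t)=e^{-t}$.
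- For $0<\gamma<1$, $\mathcal C$ consists of all subsets of $\{1,2,\dots\}$, $P\{k\}\propto k^{-1-1/\gamma}$, and $\varrho_\gamma(t)=t^{-1/\gamma}$.

**Theorem 2.** *Assume (A5) and take one of these pairs. For $0<h\le1$ let $\Theta_h:[0,1]\to[0,\infty)$ be concave and nondecreasing. Suppose that $\Theta_h$ is nondecreasing in $h$, that $\Theta_h\le c\,\Theta_{h/2}$, and that $\Theta_h(1)\to0$ as $h\to0$. Then (4) holds in every model with $\Psi_h\le\Theta_h$ for all $h$ if and only if*
$$\int_1^{\sqrt N}\sqrt{\frac{\Theta_{h_n}(\varrho_\gamma(t))}{t}}\,dt\longrightarrow0.\tag{5}$$
*If (5) fails, there is a stationary ergodic model of this kind in which $\tilde\nu_n$, formed with the natural filtration, is not asymptotically tight. In that model the $D_i$ are independent and $\sup_A|P_u(A)-P(A)|\le\frac12\Theta_{d_{\mathcal E}(u,x)}(1)$.*

**Remark 1.** Taking $\Theta_h\equiv h^\beta$ shows that the bandwidth conditions in Corollary 1(i) and (A4′) cannot be weakened, even for the conditional distribution function. Taking $\Theta_h\equiv h^{2\beta}$ does the same for Corollary 1(ii), since the squared Hellinger distance is at most twice the total variation distance.

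Now let $P$ be any law and $\mathcal C$ any $P$-Donsker class. Define
$$\gamma^*=\inf\{\gamma>0:\ H(m)=O(m^{\gamma/(1+\gamma)})\}.$$
Lemma 1 below gives $\gamma^*\le1$. For $1<p<\infty$ and $\beta>0$, consider the models in which, for $u$ near $x$,
$$P_u\ll P,\qquad\|\ell_u-1\|_{L^p(P)}\le c\,d_{\mathcal E}(u,x)^\beta.\tag{6}$$
Put
$$a^*=\frac12\Big(1-\frac{1-1/p}{\gamma^*}\Big),$$
with $a^*=-\infty$ if $\gamma^*=0$.

**Theorem 3.** *Let $\mathcal C$ be any $P$-Donsker class.*

*(i) If $a^*<0$, then (4) holds in every model satisfying (6), with no further condition on the bandwidth.*

*(ii) If $h_n^\beta=O(N^{-a})$ for some $a>a^*$, then (4) holds in every model satisfying (6).*

*(iii) Assume (A5) and $\log N_{n+1}\sim\log N_n$. If, for some $a<a^*$, $h_n^\beta\ge N^{-a}$ for all large $n$, then there is a stationary ergodic model satisfying (6) in which $\tilde\nu_n$ is not asymptotically tight.*

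## 4. Testing the Independence

Write $Y=(Y',Y'')\in\mathbb R^{d_1}\times\mathbb R^{d_2}$, and let $P',P''$ be the marginals of $P$. Let $\mathcal C_1,\mathcal C_2$ be Donsker classes for these marginals, each containing the whole space and satisfying our measurability condition. The statistic $S_{2,n}$ of [19, Section 4] is the supremum norm of
$$\breve\nu_n(C_1,C_2)=\sqrt N\,\big\{\mathbb G_n(C_1\times C_2)-\mathbb G_n(C_1\times\mathbb R^{d_2})\,\mathbb G_n(\mathbb R^{d_1}\times C_2)\big\}.$$

**Corollary 2.** *Assume (A1), (A2) and the conditions of Corollary 1(ii). Suppose that $P_u$ is a product measure for all $u$ near $x$. Then $\breve\nu_n$ converges weakly in $\ell^\infty(\mathcal C_1\times\mathcal C_2)$ to a centred Gaussian process with covariance*
$$\frac{\mathfrak C_2}{\mathfrak C_1^2}\,\mathrm{Cov}_{P'}(\mathbf 1_{C_1},\mathbf 1_{C_1'})\,\mathrm{Cov}_{P''}(\mathbf 1_{C_2},\mathbf 1_{C_2'}).$$

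Under this null hypothesis, the limit law of $S_{2,n}$ therefore requires neither bracketing nor undersmoothing.

## 5. Concluding Remarks

In the ergodic framework every Donsker class is admissible, and the size of the class matters through the range of bandwidths. Our necessity statements concern families of models: a particular model may satisfy (4) without satisfying (2). For a general class, Theorem 3 gives the critical exponent but does not decide the critical case itself. We have kept the martingale hypothesis (A1) and deterministic bandwidths.

## 6. Appendix

A finite signed measure has the same supremum norm over $\mathcal C$ as over its countable subclass, and the two classes have the same traces. In proving Theorem 1 we may therefore take $\mathcal C$ countable. Besides textbook inequalities, we use the following results.

**(F1)** If $\mathcal C$ is $Q$-Donsker, then $m^{-1/2}\log\mathrm{Tr}_m\to0$ in probability [10, 21].

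**(F2)** $\mathrm{Var}(\log_2\mathrm{Tr}_m)\le\mathbb E\log_2\mathrm{Tr}_m$, and $\log\mathbb E\,\mathrm{Tr}_m\le\mathbb E\log_2\mathrm{Tr}_m$ [5].

**(F3)** Let $G$ be a centred Gaussian process on a countable set $T$. There are increasing partitions $\mathcal A_j$ of $T$, with at most $2^{2^j}$ cells, such that $\sup_t\sum_{j\ge0}2^{j/2}\operatorname{diam}A_j(t)\le c\,\mathbb E\sup_TG$. Here $A_j(t)$ is the cell containing $t$, diameters refer to the $L^2$ distance of $G$, and $c$ is universal [22, Theorem 2.4.1].

**(F4)** A family of subsets of a finite set shatters at least as many subsets as it has members [15].

**Lemma 1.** *(a) If $\mathcal C$ is $Q$-Donsker, then $H(m)=o(\sqrt m)$ and $t\varrho(t)\to0$.*

*(b) For $t\ge1$, $\mathcal C$ has a partition into at most $e^{5t}$ cells such that $Q(C\triangle C')\le4\varrho(t)$ within each cell.*

*(c) Let $\mathcal D$ be a family of sets $C\triangle C'$, with $C,C'\in\mathcal C$, each of $Q$-measure at most $\delta$. Then*
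$$\mathbb E\sup_{A\in\mathcal D}\sum_{l\le m}\mathbf 1_A(Z_l)\le2m\delta+16H(m).$$

**Proof of Lemma 1.** (a) By (F1), the variance bound in (F2) and Chebyshev's inequality, $\mathbb E\log_2\mathrm{Tr}_m=o(\sqrt m)$. Hence $H(m)=o(\sqrt m)$. For each $\eta>0$ we get $H(m)\le c_\eta+\eta\sqrt m$, so $\varrho(t)\le\eta^2/(4(t-c_\eta))$ for $t>c_\eta$.

(b) Take $k$ sets whose mutual distances $Q(C\triangle C')$ exceed $2\varrho(t)$. Choose $\delta\in(\varrho(t),1]$ such that these distances exceed $2\delta$. The number $S$ of ordered pairs with the same trace satisfies $\mathbb ES\le k+k^2e^{-2m\delta}$. By Cauchy–Schwarz, $\mathrm{Tr}_m\ge k^2/S$. Jensen's inequality then gives
$$e^{-t-m\delta}\le e^{-H(m)}\le k^{-1}+e^{-2m\delta}.$$
With $m=\lceil(t+\log2)/\delta\rceil$ we obtain $k\le2e^{t+m\delta}\le4e^{2t+1}\le e^{5t}$. Now assign each set to a nearest member of a maximal separated family.

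(c) Call the supremum $U$. The family $\mathcal D$ has at most $\mathrm{Tr}_m^2$ traces. Symmetrization and the maximal inequality for finitely many Rademacher sums give
$$\mathbb EU\le m\delta+2\,\mathbb E\sqrt{4U\log\mathrm{Tr}_m}\le m\delta+4\sqrt{\mathbb EU\cdot H(m)}\le m\delta+\tfrac12\mathbb EU+8H(m).\qquad\square$$

**Lemma 2.** *Assume (A1). Let $k:\mathcal E\to\{1,2,\dots\}$ be measurable, let $k_i=I_ik(X_i)$, and let $m\ge0$ be an integer. Put*
$$\chi_i=I_i\,\mathbf 1\{\ell_{X_i}(Y_i)\le k_i,\ k_1+\dots+k_i\le m\}.$$
*For every countable family $\mathcal D$ of Borel sets,*
$$\mathbb E\sup_{A\in\mathcal D}\sum_{i\le n}\chi_i\mathbf 1_A(Y_i)\le2\,\mathbb E\sup_{A\in\mathcal D}\sum_{l\le m}\mathbf 1_A(Z_l).$$

**Proof of Lemma 2.** For a finite measure $\mu$ let
$$F_r(\mu)=\mathbb E\sup_{A\in\mathcal D}\Big\{\mu(A)+\sum_{l\le r}\mathbf 1_A(Z_l)\Big\}.$$
This is convex in $\mu$, and nondecreasing in both $\mu$ and $r$.

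Let $R\le kQ$ be a measure of mass $s\in(0,1]$, where $k$ is a positive integer. Draw $k$ independent points from $Q$, and accept a point $y$ with probability $k^{-1}(dR/dQ)(y)$. Some point is accepted with probability $1-(1-s/k)^k\ge s/2$, and the first accepted point then has law $R/s$. Writing $\boldsymbol\delta_y$ for the Dirac mass, monotonicity and convexity yield
$$\begin{aligned}F_{r+k}(\mu)-F_r(\mu)&\ge\frac12\int\{F_r(\mu+\boldsymbol\delta_y)-F_r(\mu)\}\,R(dy)\\&\ge\int\{F_r(\mu+\tfrac12\boldsymbol\delta_y)-F_r(\mu)\}\,R(dy).\end{aligned}$$
This also holds for $R=0$.

Put $\mu_i=\frac12\sum_{l\le i}\chi_l\boldsymbol\delta_{Y_l}$ and $r_i=m-\sum_{l\le i}k_l\mathbf 1\{k_1+\dots+k_l\le m\}$. Condition on $\mathcal F_{i-1}$ and $X_i$. If $r_i=r_{i-1}$, then $\mu_i=\mu_{i-1}$. Otherwise apply the inequality above with $R$ the restriction of $P_{X_i}$ to $\{\ell_{X_i}\le k_i\}$. It follows that $F_{r_i}(\mu_i)$ is a supermartingale. Hence $\mathbb EF_0(\mu_n)\le\mathbb EF_{r_n}(\mu_n)\le F_m(0)$. $\square$

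Define the random measures
$$\hat\Lambda_n(A)=\frac1N\sum_{i\le n}\Delta_i\mathbf 1_A(Y_i),\qquad\Lambda_n(A)=\frac1N\sum_{i\le n}\mathbb E[\Delta_i\mathbf 1_A(Y_i)\mid\mathcal F_{i-1}],$$
and let $W_n=\sqrt N(\hat\Lambda_n-\Lambda_n)$. Then $\mathbb EW_n(A)^2\le1$.

Let $|f|\le\mathbf 1_A$ and $0<\lambda\le\sqrt N$. Since $e^z\le1+z+z^2$ for $|z|\le1$, successive conditioning gives $\mathbb E\exp\{\pm\lambda W_n(f)-\lambda^2\Lambda_n(A)\}\le1$. Therefore, for $s>0$,
$$\mathbb P\big(|W_n(f)|>\lambda\Lambda_n(A)+s/\lambda\big)\le2e^{-s}.\tag{7}$$

**Lemma 3.** *Assume (A1), and (A4) or (A4′). Then $W_n$ is asymptotically tight in $\ell^\infty(\mathcal C)$. This remains true if the $\Delta_i$ are replaced by any $\mathcal F_i$-measurable weights with $0\le\Delta_i\le I_i$.*

**Proof of Lemma 3.** *Step 1: partitions.* For large $j$ we construct a partition $\mathcal B_j$ of $\mathcal C$ with at most $\exp(5\cdot2^j)$ cells, a number $\delta_j=o(2^{-j})$, and a function $w_j\ge0$. Let $\mathcal D_j$ be the family of symmetric differences of two sets in the same cell, and let $\bar w_j=\mathbb E_{h_n}w_j(X)$. We require
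$$Q(A)\le\delta_j,\qquad P_u(A)\le MQ(A)+w_j(u)\qquad(A\in\mathcal D_j),\tag{8}$$
$$\lim_{k\to\infty}\limsup_{n\to\infty}\sum_{j\ge k,\ 2^j\le\sqrt N}\sqrt{2^j\bar w_j}=0.\tag{9}$$

Under (A4), use Lemma 1(b) with $t=2^j$, and take $\delta_j=4\varrho(2^j)$ and $w_j(u)=4\psi_u(\varrho(2^j))$. Lemma 1(a) gives $\delta_j=o(2^{-j})$. Property (8) follows from (1) and concavity. Property (9) follows from (2), because
$$\sqrt{2^j\Psi_h(\varrho(2^j))}\le2\int_{2^{j-1}}^{2^j}\sqrt{\Psi_h(\varrho(t))/t}\,dt.$$

Under (A4′), take $Q=P$. We may assume $\gamma>0$, and $\mathcal C$ is $P$-Donsker by [7]. Let $\mathcal B_j$ be induced by at most $\exp(2^j)$ brackets of size $\delta_j=O(2^{-j/\gamma})$, and take $w_j=\delta_j+2b$. The gap $A=C''\setminus C'$ of each bracket satisfies $P_u(A)\le w_j(u)$, which gives (8). Property (9) holds because $\sum_j\sqrt{2^j\delta_j}<\infty$ and $\sqrt N\,\mathbb E_hb(X)\to0$.

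In both cases put
$$\bar I=\frac1N\sum_{i\le n}\mathbb E[I_i\mid\mathcal F_{i-1}],\qquad V_j=\frac1N\sum_{i\le n}\mathbb E[I_iw_j(X_i)\mid\mathcal F_{i-1}].$$
By (A1) and (8),
$$\Lambda_n(A)\le M\bar I\,Q(A)+V_j\quad(A\in\mathcal D_j),\qquad\mathbb E\bar I=1,\qquad\mathbb EV_j=\bar w_j.\tag{10}$$

*Step 2: the finest level.* Fix $\eta\in(0,1)$ and define $J$ by $2^J\le\eta\sqrt N<2^{J+1}$. By (9), $2^J\bar w_J\to0$. Hence $\sqrt N(\delta_J+\bar w_J)\to0$, and (10) gives
$$\sqrt N\sup_{A\in\mathcal D_J}\Lambda_n(A)=o_{\mathbb P}(1).\tag{11}$$
We claim that, for every $\varepsilon>0$,
$$\limsup_n\mathbb P\Big(\sqrt N\sup_{A\in\mathcal D_J}\hat\Lambda_n(A)>2\varepsilon\Big)\le80\eta/\varepsilon.\tag{12}$$

Under (A4), put $t=2^J$ and $\delta=\varrho(t)$. Let $k(u)$ be the least integer $k\ge M$ such that
$$(k-M)\delta+P_u(\ell_u>k)\le\psi_u(\delta)+1/N,$$
and use the notation of Lemma 2. The expected number of $i\le n$ with $I_i=1$ and $\ell_{X_i}(Y_i)>k_i$ is at most $N\Psi_h(\delta)+1=o(\sqrt N)$. Also
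$$\delta\,\mathbb E\sum_{i\le n}k_i\le N\{M\delta+\Psi_h(\delta)\}+1=o(t).$$
Take $m=\lfloor t/\delta\rfloor$ if $\delta>0$, and $m=m_n$ sufficiently large if $\delta=0$. In either case $m\delta\le t$ and $\mathbb P(\sum_ik_i>m)\to0$. By Lemma 2 and Lemma 1(c),
$$\mathbb E\sup_{A\in\mathcal D_J}\sum_i\chi_i\mathbf 1_A(Y_i)\le2\{8m\delta+16(t+m\delta)\}\le80t\le80\eta\sqrt N.$$
Markov's inequality proves (12).

Under (A4′), apply (7) to each bracket gap with $\lambda=\sqrt N$ and $s=2^{J+1}$. With probability tending to one, the supremum in (12), multiplied by $\sqrt N$, is at most $2\sqrt NV_J+2\eta=2\eta+o_{\mathbb P}(1)$. This also implies (12).

*Step 3: chaining.* Let $\zeta$ be a standard normal variable independent of $\mathbb B_Q$. The process $G(C)=\mathbb B_Q(C)+\zeta Q(C)$ is tight and Gaussian, with $L^2$ distance $Q(C\triangle C')^{1/2}$. Hence $\mathcal C$ splits into finitely many pieces on each of which $\mathbb E\sup G\le\eta$. Apply (F3) to each piece. For all sufficiently large $k$ we obtain increasing partitions $\mathcal A_j$, $j\ge k$, with at most $\exp(2^j)$ cells, such that
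$$\sup_C\sum_{j\ge k}2^{j/2}\operatorname{diam}A_j(C)\le c\eta.$$

The common refinement of $\mathcal A_j,\mathcal B_k,\dots,\mathcal B_j$ has at most $\exp(11\cdot2^j)$ cells. Choose a representative in each cell, and let $\pi_jC$ be the representative of the cell of $C$. There are at most $\exp(22\cdot2^j)$ pairs $(\pi_jC,\pi_{j+1}C)$. For each pair, $A=\pi_jC\triangle\pi_{j+1}C$ belongs to $\mathcal D_j$, and $Q(A)^{1/2}\le\operatorname{diam}A_j(C)$.

Apply (7) to each pair with the deterministic choices
$$s_j=23\cdot2^j,\qquad\lambda^2=\frac{s_j}{MQ(A)+\bar w_j+s_j/N}\le N.$$
By (10), outside an event of probability at most $2\sum_{j\ge k}\exp(-2^j)$, all pairs satisfy
$$|W_n(\pi_{j+1}C)-W_n(\pi_jC)|\le\sqrt{s_j}\Big\{(\bar I+1)\sqrt{MQ(A)}+\frac{V_j}{\sqrt{\bar w_j}}+\sqrt{\bar w_j}\Big\}+\frac{s_j}{\sqrt N}.$$
Summing over $k\le j<J$ bounds $\sup_C|W_n(\pi_JC)-W_n(\pi_kC)|$ by
$$c\sqrt M(\bar I+1)\eta+\sum_{k\le j<J}\sqrt{s_j}\Big(\frac{V_j}{\sqrt{\bar w_j}}+\sqrt{\bar w_j}\Big)+23\eta.$$
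By (9), if $k$ is large, the expectation of this bound has upper limit at most $c'\eta$, where $c'$ depends only on $M$.

Finally,
$$|W_n(C)-W_n(\pi_JC)|\le\sqrt N(\hat\Lambda_n+\Lambda_n)(C\triangle\pi_JC),$$
which is controlled by (11) and (12). Given $\varepsilon>0$, choose first $\eta$ small and then $k$ large. We obtain
$$\limsup_n\mathbb P\Big(\sup_C|W_n(C)-W_n(\pi_kC)|>4\varepsilon\Big)<\varepsilon.$$
The map $\pi_k$ has finite range and does not depend on $n$. Asymptotic tightness follows from [25, Theorem 1.5.6]. $\square$

**Proof of Theorem 1.** For $j=1,2$, the variable $N^{-1}\sum_i(\Delta_i^j-\mathbb E[\Delta_i^j\mid\mathcal F_{i-1}])$ has second moment at most $1/N$. So (A2) also holds for the conditional expectations. In particular $\Lambda_n(\mathbb R^d)\to\mathfrak C_1$ in probability. By (A1),
$$\Lambda_n(\mathbb R^d)\sup_C|\bar{\mathbb G}_n(C)-P(C)|\le\frac1N\sum_i\mathbb E[I_ib(X_i)\mid\mathcal F_{i-1}].$$
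The right side has mean $\mathbb E_hb(X)$, which proves the last assertion of the theorem.

When the denominators are positive, we have, uniformly in $C$,
$$\begin{aligned}\hat\Lambda_n(\mathbb R^d)\,\tilde\nu_n(C)&=W_n(C)-\bar{\mathbb G}_n(C)W_n(\mathbb R^d)\\&=W_n(C)-P(C)W_n(\mathbb R^d)+o_{\mathbb P}(1).\end{aligned}\tag{13}$$
Thus, in any model, $\tilde\nu_n$ is asymptotically tight if and only if $W_n$ is. Lemma 3 supplies this tightness.

Put $f_C=\mathbf 1_C-P(C)$. Then $W_n(f_C)$ is a sum of martingale differences bounded by $2/\sqrt N$. Its predictable covariation with $W_n(f_{C'})$ is
$$\frac1N\sum_i\mathbb E[\Delta_i^2P_{X_i}(f_Cf_{C'})\mid\mathcal F_{i-1}]$$
minus a sum of products of conditional means, whose $L^1$ norm is at most $\mathbb E_hb(X)$. By (A2) and (A3), the covariation tends in probability to $\mathfrak C_2P(f_Cf_{C'})$. The martingale central limit theorem [12, Corollary 3.1], the Cramér–Wold device and (13) give the finite-dimensional limits in (4). $\square$

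**Proof of Corollary 1.** In both cases $P_u\to P$ in total variation, so (A3) holds. For $z>2$ we have $z\le2(z-1)$ and $z\le12(\sqrt z-1)^2$. Since $\psi_u\le P_u(\ell_u>2)$, it follows that $\Psi_h\le ch^\beta$ in case (i) and $\Psi_h\le ch^{2\beta}$ in case (ii). The integral in (2) is at most $2N^{1/4}\Psi_h(1)^{1/2}$, which tends to zero. $\square$

**Proof of Corollary 2.** The product sets form a $P$-Donsker class [25, Example 2.10.8], so (4) holds for them. The quantity
$$\bar{\mathbb G}_n(C_1\times C_2)-\bar{\mathbb G}_n(C_1\times\mathbb R^{d_2})\,\bar{\mathbb G}_n(\mathbb R^{d_1}\times C_2)$$
is the covariance of $P_u(C_1\times\mathbb R^{d_2})$ and $P_u(\mathbb R^{d_1}\times C_2)$ under an average over $d_{\mathcal E}(u,x)\le h$. Each of these functions is within $ch^\beta$ of a constant. The covariance is therefore uniformly $O(h^{2\beta})=o(N^{-1/2})$.

Substituting $\mathbb G_n=\bar{\mathbb G}_n+N^{-1/2}\tilde\nu_n$ gives, uniformly,
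$$\breve\nu_n(C_1,C_2)=\tilde\nu_n(C_1\times C_2)-P''(C_2)\tilde\nu_n(C_1\times\mathbb R^{d_2})-P'(C_1)\tilde\nu_n(\mathbb R^{d_1}\times C_2)+o_{\mathbb P}(1).$$
The limit is the process in (4) evaluated at $(\mathbf 1_{C_1}-P'(C_1))\otimes(\mathbf 1_{C_2}-P''(C_2))$, which has the stated covariance. $\square$

We turn to the converse results and assume (A5). A *probe of index $n$* is an experiment with $T=\lfloor n/4\rfloor$ steps. Step $s$ proceeds as follows.

- A measure $\mu_s\ll P$, with bounded density and mass $|\mu_s|\le1$, is chosen as a measurable function of the earlier steps.
- A fresh copy $D_s$ of $D$ is drawn.
- If $D_s\in(h_n/2,h_n]$, then with probability $|\mu_s|$ a point $y_s$ with law $\mu_s/|\mu_s|$ is *planted*, using fresh auxiliary randomness.

Let $\xi_s$ indicate that a point is planted, and let $\bar K=\mathbb E[K(D/h_n)\mathbf 1\{D>h_n/2\}]$. The *score* of the probe is
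$$S(C)=\sum_{s\le T}\big\{K(D_s/h_n)\,\xi_s\mathbf 1_C(y_s)-\bar K\mu_s(C)\big\}.$$

**Lemma 4.** *Let $\mathcal C$ be $P$-Donsker. Suppose that, for infinitely many $n$, there are probes with $|\mu_s|\le q_n\to0$ and $\mathbb P(\sup_C|S(C)|\ge c\sqrt N)\ge c$. Then there is a stationary ergodic model with independent $D_i$ and the following properties.*

*(a) Either $P_{X_i}=P$, or $D_i\in(h_n/2,h_n]$ for one of these $n$ and $P_{X_i}=(1-|\mu_s|)P+\mu_s$, where $s$ is the current step of that probe. Given $D_i$, each specified step is current with probability at most $1/n$.*

*(b) With the natural filtration, $\tilde\nu_n$ is not asymptotically tight.*

**Proof of Lemma 4.** Select indices $n_1<n_2<\cdots$ with $h_{n_{m+1}}\le h_{n_m}/2$ and $n_m\phi(h_{n_{m+1}})\le1/m$. The shells $(h_{n_m}/2,h_{n_m}]$ are disjoint.

The innovation at time $i\in\mathbb Z$ consists of a copy $D_i$ of $D$, a point $Z_i\sim P$, a uniform variable $U_i$, and, for each $m$, a signal occurring with probability $1/n_m$. All these variables are independent.

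If the last $m$-th signal at or before time $i-2$ occurred at time $i-2s$, with $s$ an integer at most $\lfloor n_m/4\rfloor$, probe $m$ performs step $s$ of that run at time $i$, using $(D_i,U_i)$. Otherwise it is idle. At most one probe plants a point at time $i$. Let $Y_i$ be that point if there is one, and let $Y_i=Z_i$ otherwise.

Given $D_i$ and the earlier innovations, $Y_i$ has a $P$-density $g_i$ of the form described in (a). Let $X_i$ be the pair formed by $D_ig_i\in L^1(P)$ and the sequence of earlier innovations. Let $\mathcal E$ consist of the possible values of $X_i$ and a point $x$ with first coordinate zero. The semi-metric is the $L^1(P)$ distance between first coordinates. The density of $P_u$ is the normalized first coordinate of $u$, and $P_x=P$.

Then $d_{\mathcal E}(x,X_i)=D_i$, and (a) and (A1) hold. Assumption (A2) follows from (A5), and (A3) from $q_n\to0$. The sequence is a factor of an i.i.d. sequence, so it is stationary and ergodic.

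The conditional law of $(\Delta_i,Y_i)$ given the earlier innovations depends only on those up to time $i-2$, and these are recorded in $X_{i-1}$. Hence the natural filtration and the innovation filtration give the same compensators for $i\ge2$. The two versions of $W_n$ differ uniformly by $O(N^{-1/2})$, so we may use the innovation filtration.

Write $W_n=W_n^0+W_n^1$, where $W_n^1$ is the compensated contribution of the planted points. The process $W_n^0$ is asymptotically tight by Lemma 3, applied to the responses $Z_i$ with $P_u\equiv P$ and with the weights set to zero at planting times.

Take $n=n_m$. For each $C$ we have $\mathbb EW_n^1(C)^2\le\sup_{l\ge m}q_{n_l}\to0$. If $W_n$ were asymptotically tight, $W_n^1$ would be too, and then $\sup_C|W_n^1(C)|\to0$ in probability along $(n_m)$.

However, the probes $l<m$ receive weight zero. The probes $l>m$ contribute a process whose expected supremum norm is at most $2/(m\sqrt N)$. Consider the event that exactly one $m$-th signal occurs in $(-n,n]$ and that it occurs in $[1,n/2]$. It is independent of the $(D_i,U_i)$, and its probability tends to $e^{-2}/2$. On this event probe $m$ contributes exactly one copy of $S/\sqrt N$. This is a contradiction, and (b) follows from (13). $\square$

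**Proof of Theorem 2.** Both classes are $P$-Donsker, and $\varrho\le c\varrho_\gamma$ by Section 2.2. By concavity (5) implies (2), so sufficiency follows from Theorem 1.

Suppose that (5) fails. We work along a subsequence on which the integral is bounded below, and write $\Theta=\Theta_{h_n/2}$.

*Choice of masses.* Let $J$ be the largest integer with $2^{J+1}\le\sqrt N$. Put $L=2^{J+1}-1$ and $\delta_j=\varrho_\gamma(2^{j+2})$. The integral over $[1,4]$ tends to zero. Splitting the rest into dyadic intervals gives
$$\sum_{j=0}^J\sqrt{2^j\Theta(\delta_j)}\ge c.$$

Let $R_j=\Theta(\delta_j)-\Theta(\delta_{j+1})$ for $j<J$, and $R_J=\Theta(\delta_J)$. Since $\sqrt{\Theta(\delta_j)}\le\sum_{l=j}^J\sqrt{R_l}$, the last sum is at most $4\sum_l\sqrt{2^lR_l}$. For a small constant $\kappa\le1/6$ put $r_k=\kappa2^{-j}R_j$ when $2^j\le k<2^{j+1}$. Then
$$\sum_{k\le L}\sqrt{r_k}\ge c',\qquad q:=\sum_{k\le L}r_k=\kappa\Theta(\delta_0)\to0.\tag{14}$$

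If $P_u=(1-|\mu|)P+\mu$, then for every $z\ge0$,
$$\psi_u(\delta)\le z\delta+2\mu(d\mu/dP>z).\tag{15}$$
To see this, take $k=2+\lfloor z\rfloor$ in the definition of $\psi_u$. On $\{\ell_u>k\}$ we have $d\mu/dP\ge\ell_u-1>z$ and $\ell_u\le2\,d\mu/dP$. The densities below are bounded, so $\psi_u(0)=0$ and we need only consider $\delta>0$.

*The probe for $\gamma>0$.* At every step use $\mu\{k\}=r_k$, $k\le L$. Let $S_k=S(\{k\})$. The set $\{k:S_k>0\}$ has score $\sum_kS_k^+$.

For $2^j\le k<2^{j+1}$ we have $P\{k\}\ge c_\gamma2^{-j}\delta_j$. On the blocks with $\delta_j\ge\delta$, concavity gives $d\mu/dP\le\kappa\Theta(\delta)/(c_\gamma\delta)$. The other blocks have total $\mu$-mass at most $\kappa\Theta(\delta)$. By (15), $\psi_u\le\Theta$ if $\kappa$ is small enough.

*The probe for $\gamma=0$.* Use consecutive stages $k=1,\dots,L$ of $\lfloor Tr_k/q\rfloor$ steps, with $\mu_s=0$ on any remaining steps. Start from the interval $[0,1]$. In stage $k$, let $B_k$ be the open middle third of the current interval and use $\mu_s=qP(\cdot\mid B_k)$. Let $S_k$ be the sum of $K(D_s/h)\xi_s-\bar Kq$ over the stage. Continue with the right third if $S_k>0$, and with the left third otherwise.

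A half-line ending in the final interval contains $B_k$ when $S_k>0$ and is disjoint from it otherwise. Its score is again $\sum_kS_k^+$.

In the construction of Lemma 4, stage $k$ is current with probability at most $r_k/q$. We have $P(B_k)=3^{-k}$, and $3^k\le2^{-j}/\delta_j$ for $2^j\le k<2^{j+1}$. By (15) and concavity, for $D_i$ in the corresponding shell,
$$\begin{aligned}\mathbb E[\psi_{X_i}(\delta)\mid D_i]&\le2\sum_kr_k\min(1,3^k\delta)\\&\le2\kappa\Big\{\sum_{\delta_j<\delta}R_j+\sum_{\delta_j\ge\delta}2^{-j}\frac{\delta\,\Theta(\delta_j)}{\delta_j}\Big\}\le6\kappa\Theta(\delta)\le\Theta(\delta).\end{aligned}$$

*Size of the score.* In both cases $S_k$ is a sum of independent centred variables bounded by one. By (A5), its variance satisfies $v_k\ge cNr_k-q$, where the term $q$ accounts for rounding. Since $\mathbb ES_k^4\le3v_k^2+v_k$, Hölder's inequality gives
$$\mathbb ES_k^+=\tfrac12\mathbb E|S_k|\ge\frac{v_k}{2\sqrt{3v_k+1}}\ge\tfrac14\min(v_k,\sqrt{v_k}).$$
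The function $\min(v,\sqrt v)$ is increasing and 1-Lipschitz. It is at least $\theta\sqrt v-\theta^2$ for $0<\theta\le1$. By (14) and $L\le\sqrt N$, a small fixed $\theta$ gives, for large $n$,
$$\sum_k\mathbb ES_k^+\ge\tfrac14\Big(\theta\sqrt{cN}\sum_k\sqrt{r_k}-\theta^2L-qL\Big)\ge c'\sqrt N.$$

The vector $(S_k)$ is a sum of $T$ independent centred vectors. Before centring, each has $\ell^1$ norm at most one and is nonzero with probability at most $q\phi(h)$. The Efron–Stein inequality gives $\mathrm{Var}(\sum_kS_k^+)\le2Nq=o(N)$. So Lemma 4 applies.

On the shell $(h_n/2,h_n]$ we have $\Theta\le\Theta_{D_i}$. The bounds above therefore give $\Psi_h\le\Theta_h$ for every $h$. They also show that the total variation distance between $P_{X_i}$ and $P$ is at most $q\le\frac12\Theta_{D_i}(1)$. $\square$

**Proof of Theorem 3.** Write $\alpha(\gamma)=\frac12\{1-(1-1/p)/\gamma\}$.

*Parts (i) and (ii).* Let $\omega=\|\ell_u-1\|_{L^p(P)}$. For $k\ge2$ we have $P_u(\ell_u>k)\le2\omega^p(k-1)^{1-p}$. Taking $k=2+\lfloor\omega\delta^{-1/p}\rfloor$ gives $\psi_u(\delta)\le3\omega\delta^{1-1/p}$.

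For $\gamma>\gamma^*$, (3) now bounds the integral in (2) by
$$ch^{\beta/2}\int_1^{\sqrt N}t^{\alpha(\gamma)-1}\,dt.$$
If $a^*<0$, choose $\gamma$ with $\alpha(\gamma)<0$. Otherwise, in case (ii), choose $\gamma$ with $0<\alpha(\gamma)<a$. In both cases the bound tends to zero, and Theorem 1 applies.

*Part (iii).* Here $\gamma^*>0$. Choose $0<\gamma<\gamma^*$ with $a<\alpha(\gamma)$. Call $(z_1,\dots,z_k)$ *shattered* if $\mathcal C$ realizes all $2^k$ patterns on it. Let $s_k$ be the $P^{\otimes k}$-measure of the shattered tuples. We first show that
$$s_k\ge k^{-k/\gamma}\quad\text{for infinitely many }k.\tag{16}$$
Otherwise $s_k\le c(k!)^{-1/\gamma}$ for all $k$. With $r=1+1/\gamma$, (F4) would give
$$\mathbb E\,\mathrm{Tr}_m\le\sum_k\binom mks_k\le c\sum_k\Big(\frac{m^{k/r}}{k!}\Big)^r\le c\exp(rm^{1/r}).$$
This contradicts $\gamma<\gamma^*$.

For a large $k$ satisfying (16), take the largest $n$ such that $L:=\lceil\sqrt{N_n}\rceil\le k/\log k$. Since $\log N_{n+1}\sim\log N_n$, we have $k=N^{1/2+o(1)}$.

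We now generate a shattered tuple one point at a time. For $z=(z_1,\dots,z_l)$, let $f_l(z)$ be the $P^{\otimes(k-l)}$-measure of its completions to a shattered $k$-tuple. Thus $f_0=s_k$. Put
$$A(z)=\{y:\ f_{l+1}(z,y)\ge f_l(z)/(2k)\}.$$
By symmetry, the completions with a specified coordinate outside $A(z)$ have measure at most $f_l(z)/(2k)$. Hence
$$P(A(z))^{k-l}\ge f_l(z)/2.$$
If each $z_{l+1}$ is chosen in $A(z_1,\dots,z_l)$, then $f_l\ge s_k(2k)^{-l}>0$. So every tuple generated in this way is shattered. Moreover, for $l<L$,
$$P(A(z))\ge\big\{k^{-k/\gamma}(2k)^{-L}\big\}^{1/(k-L)}=N^{-1/(2\gamma)+o(1)}.\tag{17}$$

Define a probe as follows, with $q=N^{-1/2}$. As long as fewer than $L$ points have been generated, at each step with $D_s\in(h/2,h]$ generate the next point from $P(\cdot\mid A(z))$ with probability $q$. Plant it if an independent fair sign is positive. Thus $\mu_s=\frac q2P(\cdot\mid A(z))$ until $L$ points have been generated, and $\mu_s=0$ afterwards. The signs do not affect later steps.

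The number $L'$ of generated points is the minimum of $L$ and a binomial variable with mean at least $c\sqrt N$. Hence $L'\ge c'\sqrt N$ with probability tending to one. Let $K_l\ge c_0$ and $\sigma_l$ be the weight and the sign of the $l$-th point. Then
$$S(C)=\frac12\sum_{l\le L'}\sigma_lK_l\mathbf 1_C(z_l)+R(C),$$
where $R$ does not depend on the signs.

Because the points are shattered, the first term has supremum norm at least $c_0L'/4$, whatever the signs. Reversing all signs negates that term and preserves $R$. Consequently $\sup_C|S(C)|\ge c_0L'/4$ with conditional probability at least $1/2$, and Lemma 4 applies.

It remains to check (6). By (17), the conditional laws in the resulting model satisfy
$$\|\ell_u-1\|_{L^p(P)}\le qP(A(z))^{-(1-1/p)}\le N^{-\alpha(\gamma)+o(1)}\le(h_n/2)^\beta\le d_{\mathcal E}(u,x)^\beta$$
on the shell of index $n$, for all large selected $n$. Off the shells, $\ell_u=1$. $\square$

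## 7. Examples

**Example 1.** Let $X_{i+1}=\rho(X_i)+\epsilon_{i+1}$ be a stationary Hilbert-valued autoregression, with i.i.d. Gaussian innovations independent of the past. Let $Y_i$ be a vector of $d$ coordinates of $X_{i+1}$. Then $P_u$ is normal with a mean $r(u)$ and a fixed covariance. Suppose that this covariance is nonsingular, that $|r(u)-r(x)|\le c\,d_{\mathcal E}(u,x)$, and that (A2) holds.

Condition (6) holds with $\beta=1$ for every finite $p$. By Corollary 1(ii), every $P$-Donsker class satisfies (4) when $Nh_n^4\to0$. By Theorem 3(i), every $P$-Donsker class with $\gamma^*<1$ satisfies (4) without this restriction. This includes all VC classes and all classes satisfying $(R_\gamma)$ with $\gamma<1$.

**Example 2.** Let $P$ be uniform on the unit square and let $\mathcal C$ be the class of its compact convex subsets. Condition $(R_{1/2})$ holds [8], so $\gamma^*\le1/2$.

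The inscribed disc has $k$ disjoint caps of area of order $k^{-3}$, and removing any of them leaves a convex set. With $k\asymp m^{1/3}$, a fixed proportion of the caps contain a sample point on average. Hence $H(m)\ge cm^{1/3}$, so $\gamma^*=1/2$ and $a^*=1/p-1/2$.

Under (6) with $p>2$, no further bandwidth condition is needed. For $1<p<2$, under the hypotheses of Theorem 3, the boundary between convergence in all models and failure in some ergodic model is
$$h_n^{\beta}=(n\phi(h_n))^{-(1/p-1/2)+o(1)}.$$
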